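# Distributed Robust Nash Equilibrium Seeking from Slow Samples: Aliasing Is the Only Obstruction for Unknown Affine Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strongly monotone networked games whose first-order players are disturbed, are coupled through unmodeled terms, and can measure and change their inputs only at common sampling instants. The hold lengths are selected from a given finite set with greatest common divisor $\delta$, where $\delta=0$ for incommensurate lengths. Firstly, we consider affine couplings with an unknown matrix of norm at most $L$, and prove that the Nash equilibrium can be reached for all of them if and only if $L\delta<2\pi$. Hence, the sampling may be arbitrarily slow compared with the coupling. Below the threshold, one linear periodic extended state observer, run by each player on its own samples, works for every number of players, game and connected graph. Convergence is global and exponential, up to a residual proportional to the disturbance rate and the measurement noise. At or above the threshold, even a centralized controller that knows the model can fail. Then, we show that the same observer handles smooth nonlinear couplings if the initial observation error, the disturbance rate and the noise are small relative to the inverse curvature. A counterexample shows that the restriction on the initial error cannot be removed in general.

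## I. Introduction

Distributed Nash equilibrium seeking is well understood when the players can update their actions freely [1]–[3]. Physical players, however, are disturbed and influence each other in ways that are not modeled. Internal models reject disturbances produced by a known exosystem [4], and recent data-driven designs treat unknown players with uncoupled dynamics by continuous-time feedback [5]. Ye [6] considered the coupled model

$$\dot x_i=u_i+g_i(\mathbf x)+d_i(t)$$

with unknown $g_i$ and $d_i$. There, each player estimates the extended state $g_i(\mathbf x)+d_i(t)$ from its own action and cancels it.

The guarantee in [6] requires continuous measurements and observer gains that dominate the derivatives of $\mathbf g$. A digital player has neither, and emulating such a design calls for a sampling period $h$ that is small compared with $1/L$, where $L$ bounds the Jacobian of $\mathbf g$. **This paper asks whether an extended state observer really has to be faster than the coupling that it cancels.**

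The known limits of feedback suggest that it does. In discrete time, unknown Lipschitz dynamics can be handled only below a critical constant, for scalar plants [7], networks [8] and vector plants [9]. Under sampling, unknown drifts of linear growth rate $L$ defeat every controller once $Lh$ is large [10]. Periodic controllers can tolerate large parametric uncertainty [11], [12], but probing designs such as [12] rely on a short sampling period. For a *known* linear plant, in contrast, controllability is lost only through pathological sampling [13], which nonuniform sampling avoids [14]. We show that, for affine couplings, this last obstruction is the only one, although no player knows the coupling or measures another player's action. The contributions are as follows.

1. For strongly monotone games with Lipschitz gradients and affine couplings, a necessary and sufficient condition for sampled-data seeking is obtained. It covers every compact convex bound on the numerical range of the coupling, and reads $L\delta<2\pi$ for a norm bound. The observer and its robustness gain do not depend on the number of players.
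2. For smooth nonlinear couplings, convergence is proven when the initial observation error, the disturbance rate and the noise are small. With incommensurate holds, one short hold at start-up makes the result semi-global in the initial state. For large $Lh$, the order of the admissible initial error is shown to be optimal.
3. The proofs rest on a new approximation result. On any alias-free compact convex set, slow scalar feedback can reproduce $e^{\phi(A)}$ to any accuracy, for every real polynomial $\phi$ and uniformly in the unknown matrix $A$.

Sections II and III give the notations and the problem. Section IV states the results, and Sections V and VI give an application and examples. Section VII concludes the paper. The proofs are in the Appendix.

## II. Preliminaries and notations

The communication graph has weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. If it is undirected and connected, the second smallest eigenvalue $\lambda_2$ of $\mathcal L$ is positive. We write $[\cdot]_{vec}$ for a stacked vector, $\mathbf e_i$ for the $i$th unit vector, and $\|\cdot\|$ for the Euclidean norm and its induced norm.

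A holomorphic function is *real* if $F(\bar s)=\overline{F(s)}$. Its supremum norm on a set $E$ is $\|F\|_E$, and $\|F\|_R$ refers to the disc $|s|\le R$. For $h>0$, define the real entire functions

$$X_h(s)=e^{hs},\qquad Y_h(s)=\frac{e^{hs}-1}{s}.$$

A hold of length $h$ takes the state of $\dot\xi=s\xi+v$ from $\xi$ to $X_h\xi+Y_hv$. The zeros of $Y_h$ are simple and lie at $2\pi\mathrm ik/h$, $k\in\mathbb Z\setminus\{0\}$.

The numerical range of a matrix is $W(A)=\{z^*Az:z\in\mathbb C^N,\ \|z\|=1\}$. Throughout, $\Omega\subset\mathbb C$ is nonempty, compact, convex and symmetric about the real axis. Let $\Omega_1$ be its closed $\rho$-neighborhood for some $\rho>0$. If $W(A)\subset\Omega$, then $\|(sI-A)^{-1}\|\le1/\rho$ on $\partial\Omega_1$. Hence, Cauchy's formula gives, for every entire $F$,

$$\|F(A)\|\le\kappa\|F\|_{\Omega_1},\qquad \kappa=\frac{\operatorname{length}(\partial\Omega_1)}{2\pi\rho}.\tag{1}$$

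The constant $\kappa$ is independent of the dimension of $A$.

## III. Problem Formulation

Consider $N\ge2$ players. Player $i$ has the action $x_i\in\mathbb R$, the cost $f_i(\mathbf x)$ and the dynamics

$$\dot x_i=u_i+g_i(\mathbf x)+d_i(t),\tag{2}$$

where $\mathbf g=[g_i]_{vec}$ and $\mathbf d=[d_i]_{vec}$ are unknown.

A finite set $\mathcal H\subset(0,\infty)$ of admissible hold lengths is given. The designer selects common sampling instants $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\in\mathcal H$, and every $u_i$ is constant on $[t_k,t_{k+1})$. At $t_k$, player $i$ reads $\tilde x_i(t_k)=x_i(t_k)+w_i(t_k)$, where $w_i$ is noise, and may communicate with its neighbors. The disturbance is Lipschitz and the noise is bounded. We put

$$D=\operatorname*{ess\,sup}_t\|\dot{\mathbf d}(t)\|+\sup_k\|\mathbf w(t_k)\|.$$

The aim is to steer $\mathbf x(t)$ to a Nash equilibrium, that is, to a profile $\mathbf x^*$ at which no player can lower its cost by a unilateral change.

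**Definition 1.** Let $\delta$ be the largest number of which all $h\in\mathcal H$ are integer multiples, with $\delta=0$ if there is none. The *alias set* $\mathcal Z$ is the set of common zeros of the functions $Y_h$, $h\in\mathcal H$. Thus $\mathcal Z=\{2\pi\mathrm ik/\delta:k\in\mathbb Z\setminus\{0\}\}$ if $\delta>0$, and $\mathcal Z=\emptyset$ if $\delta=0$.

**Assumption 1.** Each $f_i$ is continuously differentiable, and $\partial f_i/\partial x_i$ is globally $\ell$-Lipschitz.

**Assumption 2.** The map $\Upsilon=[\partial f_i/\partial x_i]_{vec}$ satisfies $(\mathbf x-\mathbf x')^T(\Upsilon(\mathbf x)-\Upsilon(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2$ for some $m>0$ and all $\mathbf x,\mathbf x'$.

**Assumption 3.** The communication graph is undirected and connected.

**Assumption 4.** The map $\mathbf g$ is continuously differentiable. For some $M\ge0$ and all $\mathbf x,\mathbf x'$, its Jacobian satisfies

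$$W(\nabla\mathbf g(\mathbf x))\subset\Omega,\qquad\|\nabla\mathbf g(\mathbf x)-\nabla\mathbf g(\mathbf x')\|\le M\|\mathbf x-\mathbf x'\|.$$

*Remark 1.* Under Assumptions 1–2, the unique Nash equilibrium is the zero of $\Upsilon$. In Assumption 4, $M=0$ means that $\mathbf g$ is affine. A bound $\|\nabla\mathbf g\|\le L$ allows $\Omega=\{|s|\le L\}$, and $\Omega=[-L,L]$ if the Jacobian is also symmetric. The coupling may be unstable and need not respect the communication graph.

## IV. Main Results

In this section, we first describe the strategy. Affine and nonlinear couplings are then treated in turn.

### A. Strategy design with a periodic state observer

A *frame* consists of hold lengths $\tau_0,\dots,\tau_{K-1}\in\mathcal H$, with sum $T$, and real coefficients $\beta_k,\gamma_{kj}$. It is repeated periodically. Let $\tilde x_i^{n,k}$ be the reading at time $nT+\tau_0+\dots+\tau_{k-1}$. In the $n$th frame, player $i$ has a target $r_i^n$ and an estimate $\hat z_i^n$ of its extended state, and applies

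$$
\begin{aligned}
v_i^{n,k}&=\beta_k(r_i^n-\tilde x_i^{n,0})+\sum_{j=1}^k\gamma_{kj}(\tilde x_i^{n,j}-\tilde x_i^{n,0}),&&0\le k\le K,\\
u_i&=-\hat z_i^n+v_i^{n,k}\quad\text{during hold }k,&&0\le k<K,\\
\hat z_i^{n+1}&=\hat z_i^n-v_i^{n,K}.
\end{aligned}\tag{3}
$$

The targets are generated with one communication round per frame:

$$
\begin{aligned}
\mathbf y_i^{n+1}&=\mathbf y_i^n-\theta\Big(\sum_{j=1}^Na_{ij}(\mathbf y_i^n-\mathbf y_j^n)+\alpha\frac{\partial f_i}{\partial x_i}(\mathbf y_i^n)\,\mathbf e_i\Big),\\
r_i^{n+1}&=r_i^n+\operatorname{sat}_\mu(y_{ii}^{n+1}-r_i^n),\qquad r_i^0=\tilde x_i(0).
\end{aligned}\tag{4}
$$

Here $\mathbf y_i^n\in\mathbb R^N$, and $\operatorname{sat}_\mu$ is the projection onto $[-\mu,\mu]$, with $0<\mu\le\infty$. The first line of (4) is the distributed gradient play of [2], [3]. Its gains $\alpha,\theta$ are fixed as in Lemma 1 of the Appendix and depend only on $m$, $\ell$ and the graph. The new part of the strategy is (3). Its observation error is

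$$\boldsymbol\zeta^n=\mathbf g(\mathbf x(nT))+\mathbf d(nT)-\hat{\mathbf z}^n.$$

### B. Games with affine unmodeled terms

**Theorem 1.**

(i) *Suppose that $\Omega\cap\mathcal Z=\emptyset$. Then, there are a frame and a constant $\Gamma$, depending only on $\Omega$ and $\mathcal H$, with the following property. Let Assumptions 1–4 hold with $M=0$, and let $\mu=\infty$. For every $N$ and every initial condition, the solution of (2)–(4) satisfies*

$$\|\mathbf x(t)-\mathbf x^*\|\le ce^{-\lambda t}+\Gamma D,\qquad t\ge0,\tag{5}$$

*for some $c,\lambda>0$, where $c$ depends on the initial data. If $\dot{\mathbf d}$ and $\mathbf w$ tend to zero, then $\mathbf x(t)\to\mathbf x^*$ and $\boldsymbol\zeta^n\to0$.*

(ii) *Suppose that $\Omega\cap\mathcal Z\neq\emptyset$. Then, for every $N\ge2$, there is a real normal matrix $A$ with $W(A)\subset\Omega$ and the following property. If $\mathbf g(\mathbf x)=A\mathbf x$, $\mathbf d=0$ and $(x_1(0),x_2(0))\ne(x_1^*,x_2^*)$, no admissible choice of holds and inputs gives $\mathbf x(t)\to\mathbf x^*$.*

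*Proof.* See Appendix B.

Taking $\Omega$ to be a disc gives the threshold.

**Corollary 1.** *Let Assumptions 1–3 hold, with constant disturbances and no noise. Global convergence to $\mathbf x^*$ can be achieved for all affine couplings with $\|\nabla\mathbf g\|\le L$ if and only if $L\delta<2\pi$. In particular, the condition is $Lh<2\pi$ for $\mathcal H=\{h\}$, and there is no condition on $L$ or $h$ for $\mathcal H=\{h,\sqrt2h\}$.*

If periodicity is given up, no bound on the coupling is needed.

**Corollary 2.** *Let $\delta=0$. There is one sequence of frames, depending only on $\mathcal H$, for which (3)–(4) gives $\mathbf x(t)\to\mathbf x^*$ whenever Assumptions 1–3 hold, $\mathbf g$ is affine and $D=0$.*

*Proof.* See Appendix D.

*Remark 2.* Part (ii) is the classical pathological sampling phenomenon [13]. Part (i) comes from a comparison of two rates. A feedback with memory has about $K^2/2$ coefficients over $K$ holds, and they assign almost freely a polynomial in the two variables $X_h,Y_h$. Since the curve $s\mapsto(X_h(s),Y_h(s))$ is transcendental, such polynomials can achieve errors of order $e^{-cK^2}$ along it. The open-loop growth is only $e^{O(K)}$.

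### C. Games with nonlinear unmodeled terms

**Theorem 2.** *Suppose that $\Omega\cap\mathcal Z=\emptyset$, and use the frame of Theorem 1. There is $\varepsilon>0$, depending only on $\Omega$ and $\mathcal H$, such that the conclusions of Theorem 1(i) hold under Assumptions 1–4 whenever $\mu<\infty$ and*

$$M\big(\|\boldsymbol\zeta^0\|+D+\sqrt N\mu\big)\le\varepsilon.\tag{6}$$

*Proof.* See Appendix C.

Condition (6) does not restrict the distance from $\mathbf x(0)$ to $\mathbf x^*$. For instance, $\boldsymbol\zeta^0=0$ if the players start at rest and set $\hat z_i^0$ to minus their current inputs. Otherwise, a single short hold suffices.

**Corollary 3.** *Let $\delta=0$, let Assumptions 2–3 hold, and let $f_i$ and $\mathbf g$ be twice continuously differentiable, with no global bounds. For every $\Delta>0$, there are $\tau,D^*>0$ and parameters of (3)–(4) with the following property. Let the players apply $\mathbf u=0$ on $[-\tau,0]$ and set $\hat z_i^0=(\tilde x_i(0)-\tilde x_i(-\tau))/\tau$. Then, the conclusions of Theorem 1(i) hold, with $\Gamma$ depending on the design, whenever*

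$$\|\mathbf x(-\tau)\|+\|\mathbf y^0\|+\|\mathbf d(-\tau)\|\le\Delta,\qquad D\le D^*,$$

*where $D$ is taken over $t\ge-\tau$.*

*Proof.* See Appendix D.

The next theorem shows that the order $1/M$ of the admissible initial error in (6) cannot be improved in general. Its proof adapts the adversarial method of [7], [10] to couplings with bounded first and second derivatives.

**Theorem 3.** *Let $\mathcal H\subset[h,2h]$ and $Lh\ge42$. There is $C=C(L,h)$ with the following property. For every $M>0$, every $\mathbf x(0)$ and every deterministic causal sampled-data strategy, centralized or not, some $\mathbf g$ makes $\mathbf x(t)$ unbounded with $\mathbf d=\mathbf w=0$. This $\mathbf g$ satisfies Assumption 4 with $\Omega=[-L,L]$, and $\|\mathbf g(\mathbf x(0))\|\le C/M$.*

*Proof.* See Appendix E.

*Remark 3.* Slow sampling has a price. If $\nabla\mathbf g=LI$, a ramp disturbance of slope $\pm D$ that starts at a sampling instant moves an action by $\pm D(e^{Lh}-1-Lh)/L^2$ within a hold of length $h$. No strategy can react to it in time, so $\Gamma$ must grow at least exponentially in $L\min\mathcal H$. The frames constructed here are not optimized, and their lengths, coefficients and transients may be very large.

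## V. Application to velocity-actuated mobile sensor networks

In the connectivity game of [6], sensor $i$ has the position $x_i\in\mathbb R^2$ and the cost

$$f_i(\mathbf x)=x_i^TR_ix_i+x_i^Tq_i+b_i+\sum_j\omega_{ij}\|x_i-x_j\|^2,\qquad\omega_{ij}\ge0.$$

The results above apply with (3) run on each coordinate and with $\sqrt{2N}$ in place of $\sqrt N$ in (6). Suppose that the unmodeled interactions are reciprocal, so that $\mathbf g=-\nabla U$ for an unknown potential $U$. The Jacobian is then symmetric, and a real interval never meets $\mathcal Z$. Theorems 1 and 2 therefore give the following result.

**Corollary 4.** *Let Assumptions 2–3 hold, $\|\nabla^2U\|\le L$ and $\mathcal H=\{h\}$, with $L$ and $h$ arbitrary. There is a frame depending only on $L$ and $h$ for which (5) holds globally if $U$ is quadratic, and holds under (6) if $\nabla^2U$ is $M$-Lipschitz.*

## VI. Examples

**Example 1.** For $\mathcal H=\{10\}$, the threshold of Corollary 1 is $L<\pi/5$. For $\mathcal H=\{10,\,10.001\}$, it is $L<2000\pi$. Allowing a slightly *longer* hold multiplies the tolerable coupling by $10^4$.

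**Example 2.** The usual deadbeat observer applies $u=-\hat z$ and adds the measured increment, divided by $h$, to $\hat z$. For $g(x)=sx$, each hold multiplies its error by $X_h(s)-Y_h(s)/h$. This factor equals $1$ at $sh=1$, so the observer already fails at $Lh=1$.

A design based on the Euler model meets the same limit. If $X=1+hs$ and $Y=h$ in (7) below, then $p_K$ is a polynomial in $s$ with leading coefficient $h^K$, and hence $\|p_K\|_L\ge(Lh)^K$. Theorem 1 thus depends on the exact motion between the samples.

## VII. Conclusions

For strongly monotone games with unknown affine couplings, sampled-data Nash equilibrium seeking is limited by aliasing and not by the sampling rate. The same observer handles nonlinear couplings under a smallness condition, and some restriction on the initial error is unavoidable. The results require a common clock and the known input gain in (2). Frames of minimal length or gain, and asynchronous players, are left for future work.

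## Appendix

### A. Technical lemmas

The first lemma is known [2], [3]. A proof is included for completeness.

**Lemma 1.** *Let Assumptions 1–3 hold and $0<\alpha<\lambda_2/(\ell+N\ell^2/m)$. For sufficiently small $\theta>0$, the targets $\mathbf r^n$ converge to $\mathbf x^*$ geometrically.*

*Proof.* Put $\mathbf y^*=\mathbf 1\otimes\mathbf x^*$ and $\mathbf G(\mathbf y)=[\frac{\partial f_i}{\partial x_i}(\mathbf y_i)\mathbf e_i]_{vec}$. The map $\mathbf G$ is $\ell$-Lipschitz and vanishes at $\mathbf y^*$. Write $\mathbf y-\mathbf y^*=\mathbf c+\boldsymbol\eta$, where $\mathbf c$ is in the consensus subspace and $\boldsymbol\eta$ is orthogonal to it. Assumption 2 gives $\mathbf c^T\mathbf G(\mathbf y^*+\mathbf c)\ge\frac mN\|\mathbf c\|^2$. Hence $\mathbf F(\mathbf y)=(\mathcal L\otimes I)\mathbf y+\alpha\mathbf G(\mathbf y)$ satisfies

$$(\mathbf y-\mathbf y^*)^T\mathbf F(\mathbf y)\ge\tfrac{\alpha m}{N}\|\mathbf c\|^2-2\alpha\ell\|\mathbf c\|\|\boldsymbol\eta\|+(\lambda_2-\alpha\ell)\|\boldsymbol\eta\|^2\ge m_1\|\mathbf y-\mathbf y^*\|^2$$

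for some $m_1>0$. Put $\ell_1=\|\mathcal L\|+\alpha\ell$ and take $\theta<2m_1/\ell_1^2$. Each step multiplies $\|\mathbf y^n-\mathbf y^*\|^2$ by at most $1-2\theta m_1+\theta^2\ell_1^2<1$.

Once the increments of $y_{ii}^n$ are below $\mu/2$, we have

$$|r_i^{n+1}-y_{ii}^{n+1}|\le\max\{|r_i^n-y_{ii}^n|-\mu/2,\,0\}.$$

Thus $r_i^n=y_{ii}^n$ for large $n$. ∎

The proof uses the Lipschitz bound only on the ball about $\mathbf y^*$ of radius $\|\mathbf y^0-\mathbf y^*\|$.

A *word* consists of one length $h\in\mathcal H$ and real numbers $c_{kj}$, $0\le j\le k<K$. Writing $X=X_h$ and $Y=Y_h$, its *symbol* is the function $p_K$ defined by

$$p_0=1,\qquad p_{k+1}=Xp_k+Y\sum_{j=0}^kc_{kj}p_j.\tag{7}$$

Thus, $K$ holds with the inputs $v^k=\sum_{j\le k}c_{kj}\xi_j$ multiply the state of $\dot\xi=s\xi+v$ by $p_K(s)$. Let $\mathcal P$ be the set of finite products of symbols.

**Lemma 2.** *Regard $X,Y$ as indeterminates. Let $c_0,\dots,c_{K-1}$ be distinct reals, and let $Q$ be a real polynomial of total degree at most $K-2$. There are real $c_{kj}$ such that*

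$$p_K=\prod_{k=0}^{K-1}(X+c_kY)+YQ(X,Y).$$

*Proof.* Set $c_{kk}=c_k$ and $\Lambda_k=X+c_kY$. By (7), $p_K$ is a sum of products of weights over the paths from $0$ to $K$. A path consists of steps $k\to k+1$ of weight $\Lambda_k$ and jumps $j\to j+l+1$ of weight $c_{j+l,j}Y$, where $l\ge1$ is called the size of the jump. The degree of a path is $K$ minus the total size of its jumps.

The part of $p_K$ of degree $K$ is $\prod_k\Lambda_k$. For $1\le l\le K-1$, the part of degree $K-l$ is

$$Y\Big(E_l+\sum_{j=0}^{K-l-1}c_{j+l,j}B_j\Big),\qquad B_j=\prod_{k<j}\Lambda_k\prod_{j+l<k<K}\Lambda_k.$$

Here $E_l$ collects the paths with several jumps, so it involves only jumps of size less than $l$.

At $(X,Y)=(-c_j,1)$, we have $B_j\ne0$ and $B_{j'}=0$ for all $j'>j$. Hence the $K-l$ polynomials $B_j$ are linearly independent. They therefore form a basis of the homogeneous polynomials of degree $K-l-1$. For $l=1,\dots,K-1$ in turn, choose the $c_{j+l,j}$ so that the bracket equals the corresponding homogeneous part of $Q$. ∎

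The next lemma uses interpolation by exponential polynomials, a device that goes back to Hermite.

**Lemma 3.** *Fix $h,R>0$ and $R_1\ge3R$. Suppose that $Y=Y_h$ has no zero on $|s|=R_1$ and at most $\nu$ zeros inside. There is $C_0$ with the following property. For every integer $J\ge1$ and every real $F$ holomorphic near the disc $|s|\le R_1$, some real polynomial $Q$ of total degree at most $2J+\nu$ satisfies*

$$\|Y^\nu F-Q(X,Y)\|_R\le C_0^J\,2^{-J^2}\|F\|_{R_1}.$$

*Proof.* Since $sY=X-1$, we have

$$s^lY^j=(X-1)^lY^{j-l},\qquad0\le l\le j,\tag{8}$$

which has degree $j$ in $(X,Y)$.

Let $\Pi F$ be the Lagrange interpolant of $F$ at the zeros of $Y$ in $|s|<R_1$, with $\Pi F=0$ if there are none. It has degree less than $\nu$. Put $\mathcal TF=(F-\Pi F)/Y$. Both operators preserve real functions. By the maximum principle, $\|\mathcal TF\|_{R_1}\le C'\|F\|_{R_1}$ for some constant $C'$. Iterating $F=\Pi F+Y\mathcal TF$ gives

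$$Y^\nu F=\sum_{j<J}Y^{\nu+j}\,\Pi\mathcal T^jF+Y^{\nu+J}H,\qquad H=\mathcal T^JF.\tag{9}$$

By (8), the sum is a real polynomial in $(X,Y)$ of degree less than $\nu+J$.

It remains to approximate $H$. Put $n=J^2$ and

$$\mathcal D=\prod_{j=0}^{J-1}\Big(\frac{d}{ds}-jh\Big)^J.$$

Let $E$ solve $\mathcal DE=0$ and have the same derivatives of orders $0,\dots,n-1$ at the origin as $H$. Then $E$ is a real combination of the functions $s^lX^j$ with $0\le l,j<J$. By (8), $Y^{\nu+J}E$ is a real polynomial in $(X,Y)$ of degree at most $2J+\nu$.

The coefficient of $(d/ds)^{n-j}$ in $\mathcal D$ is at most $\binom nj(Jh)^j$ in modulus. Cauchy's estimate on circles of radius $2R$ therefore gives

$$\|\mathcal DH\|_R\le\sum_{j=0}^n\binom nj(Jh)^j\frac{(n-j)!}{(2R)^{n-j}}\|H\|_{R_1}\le\frac{n!\,e^{2RJh}}{(2R)^n}\|H\|_{R_1}.$$

The function $H-E$ has zero initial data and satisfies $\mathcal D(H-E)=\mathcal DH$. Hence it is obtained from $\mathcal DH$ by $n$ operations of the form

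$$G\mapsto\int_0^se^{jh(s-s')}G(s')\,ds',\qquad0\le j<J.$$

Each operation turns a bound $Ce^{Jh|s|}|s|^k/k!$ into $Ce^{Jh|s|}|s|^{k+1}/(k+1)!$. Consequently,

$$\|H-E\|_R\le e^{RJh}\frac{R^n}{n!}\|\mathcal DH\|_R\le2^{-J^2}e^{3RJh}(C')^J\|F\|_{R_1}.$$

Replacing $H$ by $E$ in (9) defines $Q$. The error is at most $\|Y\|_R^{\nu+J}\|H-E\|_R$, which has the required form. ∎

Polynomial approximation is a standard tool for the open-loop control of parameter-dependent systems [15]. The following lemma plays that role for sampled feedback.

**Lemma 4.** *Suppose that $\Omega_1\cap\mathcal Z=\emptyset$. For every real polynomial $\phi$, the function $e^\phi$ is a uniform limit on $\Omega_1$ of elements of $\mathcal P$.*

*Proof.* Choose $R$ with $\Omega_1\subset\{|s|\le R\}$, and choose $R_1,\nu$ such that Lemma 3 applies to every $h\in\mathcal H$.

*Step 1: factorization.* For each $h$, form the product of $(s-z)^{\nu+1}$ over the zeros $z$ of $Y_h$ in $\Omega_1$. These real polynomials have no common root. By Bézout's identity, they have real polynomial multiples $\chi_h$ with

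$$\sum_{h\in\mathcal H}\chi_h=1.\tag{10}$$

Put $\bar h=\sum_{h\in\mathcal H}h$ and, for $K\ge1$,

$$\psi_h=X_h^K\exp\big(\chi_h\cdot(\phi-K\bar hs)\big).$$

Then $\prod_h\psi_h=e^\phi$. Moreover, $\psi_h-X_h^K$ vanishes to order at least $\nu+1$ at the zeros of $Y_h$ in $\Omega_1$. There is $C_1\ge1$, independent of $K$, such that $\|\psi_h\|_{R_1}\le C_1^K$ and $\|X_h^K\|_{R_1}\le C_1^K$. Put $\vartheta=\frac12C_1^{-|\mathcal H|}$.

*Step 2: the remaining zeros.* We need a real polynomial $\pi_h$ with $\|\pi_h\|_{\Omega_1}\le\vartheta$ that equals $1$ at each zero $z$ of $Y_h$ in $\{|s|<R_1\}\setminus\Omega_1$. By convexity, some closed disc, with center $o_z$, contains $\Omega_1$ but not $z$. Multiply the Lagrange basis polynomial of $z$ by a high power of $(s-o_z)/(z-o_z)$ and sum over $z$. Taking real parts of the coefficients gives $\pi_h$, because $\Omega_1$ and the set of zeros are symmetric.

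The function

$$F_h=\frac{(\psi_h-X_h^K)(1-\pi_h^K)^{\nu+1}}{Y_h^{\nu+1}}$$

is real and holomorphic near $|s|\le R_1$. By the maximum principle, $\|F_h\|_{R_1}\le C_2^K$ with $C_2$ independent of $K$. In addition,

$$\|X_h^K+Y_h^{\nu+1}F_h-\psi_h\|_{\Omega_1}\le2^{\nu+2}(C_1\vartheta)^K.\tag{11}$$

*Step 3: realization.* Apply Lemma 3 to $F_h$ with $J=\lfloor K/3\rfloor$. For large $K$, the resulting $Q$ has degree at most $K-2$, and

$$\|Y_h^{\nu+1}F_h-Y_hQ\|_R\le\|Y_h\|_R\,C_0^JC_2^K2^{-J^2}\le\vartheta^K.$$

Apply Lemma 2 with distinct $c_k$ so small that $\|\prod_k(X_h+c_kY_h)-X_h^K\|_R\le\vartheta^K$. By (11), the symbol $p^{(h)}$ of the resulting word satisfies

$$\|p^{(h)}-\psi_h\|_{\Omega_1}\le2^{\nu+3}(C_1\vartheta)^K.$$

Therefore,

$$\Big\|\prod_hp^{(h)}-e^\phi\Big\|_{\Omega_1}=O\big(C_1^{|\mathcal H|K}\vartheta^K\big)=O(2^{-K}).\qquad∎$$

### B. Proof of Theorem 1

For part (i), choose $\rho$ so small that $\Omega_1\cap\mathcal Z=\emptyset$. In Steps 1–3, all approximations and norms of functions are taken on $\Omega_1$.

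A *block* is a program of the form (3) in which $r_i^n-\tilde x_i^{n,0}$ is replaced by a command $b$. We first test blocks on a scalar affine plant with complex slope $s$, constant disturbance and no noise. Let $\xi$ be the displacement since the start of the block, and let $\zeta$ be the observation error at that start. Then

$$\dot\xi=s\xi+v+\zeta,\qquad\xi_0=0,\qquad\zeta^+=\zeta+s\xi_K+v^K,$$

where $\xi_k$ is the $k$th sample and $\zeta^+$ is the observation error at the end. Both $\xi_K$ and $\zeta^+$ are linear in $(b,\zeta)$, with coefficients that are entire in $s$.

*Step 1: an observation block.* Given a word, use

$$v^0=0,\qquad v^{k+1}=v^k+\sum_{j\le k}c_{kj}(\xi_{j+1}-\xi_j).$$

The quantities $\zeta_k=\zeta+s\xi_k+v^k$ satisfy $\xi_{k+1}-\xi_k=Y\zeta_k$. Hence

$$\zeta_{k+1}=X\zeta_k+Y\sum_{j\le k}c_{kj}\zeta_j,$$

and so $\zeta^+=p_K\zeta$. Concatenating such blocks multiplies their symbols. By Lemma 4 with $\phi=-1$, some block has $\zeta^+=p\zeta$ with $\|p\|\le1/2$.

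Let $S\zeta$ be the displacement of this block. Repeating it $l$ times gives the error $p^l\zeta$ and the displacement $S_l\zeta$, where

$$S_l=S(1+p+\dots+p^{l-1}),\qquad\|S_l\|\le2\|S\|.$$

*Step 2: a motion block.* Let $\zeta=0$, and let $\mathcal R$ be the closure of the set of functions $\xi_K/b$ produced by blocks. It contains $0$. Appending words, with feedback from $\xi$, and using Lemma 4 shows that $\mathcal R$ is invariant under multiplication by $e^\phi$ for every real polynomial $\phi$. Appending one hold with $v=\beta b$ shows that it is invariant under $F\mapsto X_hF+\beta Y_h$. Hence it is invariant under

$$F\mapsto e^\phi\big(X_he^{-\phi-hs}F+\beta Y_h\big)=F+\beta e^\phi Y_h.$$

Thus $\mathcal R$ contains the closed real span of the functions $e^\phi Y_h$.

This span contains $\phi Y_h=\lim_{\eta\to0}(e^{\eta\phi}-1)Y_h/\eta$. The function $\chi_h/Y_h$ is real and holomorphic near $\Omega_1$, so it is a limit of real polynomials by Runge's theorem. The span therefore contains each $\chi_h$, and (10) gives $1\in\mathcal R$.

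Given $\epsilon>0$, choose $\eta>0$ with $\|(e^{\eta s}-1)/\eta-s\|\le\epsilon/2$. Run a block with displacement $Fb$, where $F$ approximates $1$. Continue with words whose product $p'$ approximates $e^{\eta s}$, and record the displacement $\xi'=p'Fb$. Finish with words whose product $p''$ approximates $e^{-\eta s}$, and set $v^K=-(\xi'-b)/\eta$. For a general $\zeta$, this block gives

$$\xi_K=Gb+G_1\zeta,\qquad\zeta^+=Vb+V_1\zeta,$$

where $G_1,V_1$ are entire and

$$G=p''p'F,\qquad V=sG-\frac{p'F-1}{\eta}.$$

If the three approximations are accurate enough, then $\|G-1\|\le\epsilon$ and $\|V\|\le\epsilon$.

*Step 3: the frame.* Run $l$ observation blocks, followed by the motion block whose command is the target minus the current reading. This program has the form (3). Let $e$ and $e^+$ be the action minus the target at the start and at the end. The command is $b=-(e+S_l\zeta)$, and

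$$
\begin{aligned}
e^+&=(1-G)(e+S_l\zeta)+G_1p^l\zeta,\\
\zeta^+&=-V(e+S_l\zeta)+V_1p^l\zeta.
\end{aligned}\tag{12}
$$

The bound on $S_l$ does not depend on $l$. Hence we can choose first $\epsilon$ and then $l$ such that all four coefficients of $e$ and $\zeta$ in (12) have norm at most $1/(8\kappa)$. This fixes the frame in terms of $\Omega$ and $\mathcal H$ only.

*Step 4: the network.* In this step we allow $M\ge0$. Put

$$\sigma_n=\|\mathbf x(nT)-\mathbf r^n\|+\|\boldsymbol\zeta^n\|,$$

and define $D_n$ as $D$, restricted to $[nT,(n+1)T]$. Let $A=\nabla\mathbf g(\mathbf x(nT))$ and $\boldsymbol\xi=\mathbf x-\mathbf x(nT)$. During frame $n$,

$$\dot{\boldsymbol\xi}=A\boldsymbol\xi+\mathbf v+\boldsymbol\zeta^n+\boldsymbol\varrho,\qquad\|\boldsymbol\varrho\|\le M\|\boldsymbol\xi\|^2+TD_n.$$

At its end, $\boldsymbol\zeta^{n+1}=\boldsymbol\zeta^n+A\boldsymbol\xi+\mathbf v^{n,K}+\boldsymbol\varrho$.

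All players use the same scalar coefficients. Therefore, in the absence of $\boldsymbol\varrho$ and noise, the frame acts by (12) with $A$ in place of $s$. By (1), each of the four resulting matrices has norm at most $1/8$.

The term $\boldsymbol\varrho$ and the noise enter a causal linear system with finitely many holds, and (1) bounds $\|A\|$ in terms of $\Omega$ and $\rho$. Let $\Xi(t)=\max_{[nT,t]}\|\boldsymbol\xi\|$. Variation of constants gives $B\ge1$, depending only on $\Omega$ and $\mathcal H$, such that

$$\Xi(t)\le B\big(\sigma_n+D_n+M\Xi(t)^2\big),\qquad nT\le t\le(n+1)T,\tag{13}$$

$$\sigma_{n+1}\le\tfrac14\sigma_n+B\big(D_n+M\Xi((n+1)T)^2\big)+\|\mathbf r^{n+1}-\mathbf r^n\|.\tag{14}$$

*Step 5: convergence.* For $M=0$, (13) and (14) imply

$$\Xi\le2B(\sigma_n+D_n),\qquad\sigma_{n+1}\le\tfrac12\sigma_n+2BD_n+\|\mathbf r^{n+1}-\mathbf r^n\|.\tag{15}$$

By Lemma 1, $\sigma_n$ is at most $4BD$ plus a geometrically decaying term. Moreover, $\sigma_n\to0$ if $D_n\to0$. During frame $n$,

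$$\|\mathbf x(t)-\mathbf x^*\|\le\Xi(t)+\sigma_n+\|\mathbf r^n-\mathbf x^*\|.$$

This proves part (i) with $\Gamma=14B^2$.

For part (ii), let $\mathrm i\omega\in\Omega\cap\mathcal Z$. Put

$$A_0=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},\qquad A=\operatorname{diag}(A_0,0).$$

The matrix $A$ is normal, and $W(A)$ is the segment joining $\pm\mathrm i\omega$, which lies in $\Omega$. For every $h\in\mathcal H$, we have $X_h(A_0)=I$ and $Y_h(A_0)=0$. Hence $(x_1,x_2)$ returns to its initial value at every sampling instant, whatever the inputs are. ∎

### C. Proof of Theorem 2

Solutions exist for all time because $\mathbf g$ is globally Lipschitz. Put $q_n=\sigma_n+D_n$ and suppose that

$$Mq_n\le\frac1{16B^3}.\tag{16}$$

The function $\Xi$ is continuous and starts at zero. If $q_n=0$, then (13) forces $\Xi\equiv0$. If $q_n>0$, then $\Xi$ cannot reach $2Bq_n$, since at that value the right side of (13) is at most $\frac54Bq_n$. In both cases,

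$$BM\Xi^2\le4B^3Mq_n^2\le q_n/4,$$

so (14) yields (15).

Put $\varepsilon_0=1/(32B^3)$ and $\varepsilon=\varepsilon_0/(8B)$. Since $\sigma_0\le D+\|\boldsymbol\zeta^0\|$, condition (6) gives $M\sigma_0\le\varepsilon_0$. If $M\sigma_n\le\varepsilon_0$, then (16) holds. Using (15) and $\|\mathbf r^{n+1}-\mathbf r^n\|\le\sqrt N\mu$, we obtain

$$M\sigma_{n+1}\le\tfrac12\varepsilon_0+2B\varepsilon+\varepsilon\le\varepsilon_0.$$

By induction, (15) and (16) hold for every $n$. Step 5 of Appendix B completes the proof. ∎

### D. Proofs of Corollaries 2 and 3

For Corollary 2, let $B(L)$ be the constant in (13)–(14) for the disc of integer radius $L$. As the $n$th frame, use the one designed for radius $L_n$, where $L_n\to\infty$ so slowly that $B(L_n)\le B(1)+n$. Once $L_n\ge\|\nabla\mathbf g\|$, (15) holds with $D_n=0$. Hence $\sigma_n$ decays geometrically, and $\Xi\le2(B(1)+n)\sigma_n\to0$. ∎

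For Corollary 3, choose $\alpha,\theta$ from a Lipschitz constant on the ball of radius $\Delta+\|\mathbf y^*\|$ about $\mathbf y^*$. Then $\mathbf y^n$ stays in this ball and Lemma 1 applies. Each $r_i^{n+1}$ lies between $r_i^n$ and $y_{ii}^{n+1}$. Therefore, if $\|\mathbf r^0\|\le\Delta+1$,

$$\|\mathbf r^n\|\le R_0:=\sqrt N(\Delta+1+2\|\mathbf y^*\|).$$

Replace $\mathbf g$ by a compactly supported $C^2$ map that agrees with it on $\|\mathbf x\|\le R_0+1$. The new map satisfies Assumption 4 for some disc $\Omega$ and some $M\ge1$.

For small $\tau$ and $D\le1/2$, the initial hold moves $\mathbf x$ by at most $1/2$, so $\|\mathbf r^0\|\le\Delta+1$. During this hold, $\dot{\mathbf x}$ is Lipschitz with a constant $C$ independent of $\tau$. Hence $\|\boldsymbol\zeta^0\|\le C\tau+2D/\tau$. Choosing $\mu$ and $\tau$, and then $D^*$, small enough ensures (6).

Theorem 2 now applies to the modified system. By (15) and (16),

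$$\|\mathbf x(t)-\mathbf r^n\|\le\frac{2B+1}{16B^3}<1$$

during frame $n$. Thus the trajectory never enters the region where $\mathbf g$ was changed. ∎

### E. Proof of Theorem 3

We take $\mathbf g=(g(x_1),0,\dots,0)$ and construct the scalar function $g$ along the trajectory.

*A speed profile.* Put $k_0=3Lh/4$. There is a smooth $\omega:[0,1]\to(0,\infty)$, equal to $1$ near $0$ and constant near $1$, such that

$$\int_0^1\omega=1,\qquad|\omega'|\le k_0\omega,\qquad\omega(1)\ge k_0-2.$$

To see this, start with $\omega(0)=1$, and let $\omega'/\omega=-k_0$ on $[0,b]$ and $\omega'/\omega=k_0$ on $(b,1]$. The integral decreases strictly in $b$ and equals $1$ for some $b\in(0,1)$. For this $b$, we have $\omega(1)=k_0-1+2e^{-k_0b}$. Now smooth $\omega'/\omega$ within $[-k_0,k_0]$, make it vanish near both ends, and readjust $b$ slightly.

Fix this profile, and put

$$C=\Big(\frac4{3h}\Big)^2\max\frac{|(\omega'/\omega)'|}{\omega},\qquad V_0=\frac CM.$$

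*The induction hypothesis.* At each sampling instant we keep a compact interval $I$, with $x_1$ at one of its endpoints, and two smooth candidates $g^\pm$ on $I$. They are constant near both endpoints, and their first and second derivatives are bounded by $L$ and $M$. Both reproduce all the samples so far, with trajectories in $I$. Moreover, they have the following property.

(P) For every constant input $u_1$, one candidate carries $x_1$ out of $I$ within time $h/4$, with an exit speed $V\ge\max\{V_0,4|I|/h\}$.

Initially, take $I=\{x_1(0)\}$ and $g^\pm=\pm V_0$.

*The induction step.* The strategy selects the same input and hold length for both candidates. Keep on $I$ the candidate given by (P), and assume by symmetry that the exit is to the right. The remaining part of the hold has length $T'\in[3h/4,2h]$.

Extend $I$ to the right by $VT'$, and call the result $I'$. On the new part, define $g^-$ by requiring the constant speed $V$. Define $g^+$ by requiring the speed $V\omega(t/T')$ at time $t$ after the exit. Both candidates reach the right endpoint $x'$ of $I'$ at the next sampling instant. They are smooth and constant near the endpoints. On the new part,

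$$|(g^+)'|=\frac{|\omega'|}{T'\omega}\le L,\qquad|(g^+)''|=\frac{|(\omega'/\omega)'|}{T'^2V\omega}\le M.$$

Since $|I|\le Vh/4$, we have $|I'|\le9Vh/4$ and

$$g^+(x')-\max_{I'}g^-\ge V(k_0-2)-(V+L|I|)\ge V\Big(\frac{Lh}2-3\Big)\ge18V.$$

Hence, for any next input $u_1$, either $g^+(x')+u_1\ge9V$, or $g^-+u_1\le-9V$ on all of $I'$. In the first case, $g^+$ makes $x_1$ leave $I'$ at once. In the second case, $g^-$ makes it cross $I'$ within time $h/4$. The exit speed is at least $9V\ge\max\{V_0,4|I'|/h\}$, so (P) holds again.

The retained candidates extend one another. They define $g$ on the union of the intervals, and we extend $g$ by a constant if that union is a half-line. This $g$ satisfies the required bounds and produces the constructed samples. Since the exit speeds grow by a factor of at least $9$ per hold, the samples are unbounded. ∎

## References

[1] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, pp. 4811–4818, 2017.

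[2] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Transactions on Automatic Control*, vol. 64, no. 3, 2019.

[3] T. Tatarenko, W. Shi and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," arXiv:1809.07383, 2018.

[4] A. R. Romano and L. Pavel, "Dynamic NE seeking for multi-integrator networked agents with disturbance rejection," *IEEE Transactions on Control of Network Systems*, vol. 7, no. 1, 2020.

[5] L. Wang, Y. Li, W. Liu, Y. Wei, G. Wang and L. Xie, "Robust data-driven Nash equilibrium seeking under partial-decision information," arXiv:2606.23011, 2026.

[6] M. Ye, "Distributed robust seeking of Nash equilibrium for networked games: An extended state observer based approach," arXiv preprint, 2019.

[7] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Transactions on Automatic Control*, vol. 45, no. 12, 2000.

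[8] B. Li and G. Shi, "Feedback capacity over networks," arXiv:1701.03186, 2017.

[9] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[10] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *Journal of Systems Science and Complexity*, vol. 15, no. 3, 2002.

[11] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Transactions on Automatic Control*, vol. 30, no. 11, 1985.

[12] L. Luo and D. Miller, "Near optimal LQR performance for uncertain first order systems," *International Symposium on Mathematical Theory of Networks and Systems*, 2002.

[13] R. E. Kalman, Y. C. Ho and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, vol. 1, 1963.

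[14] G. Kreisselmeier, "On sampling without loss of observability/controllability," *IEEE Transactions on Automatic Control*, vol. 44, no. 5, 1999.

[15] M. Schönlein and U. Helmke, "Controllability of ensembles of linear dynamical systems," arXiv:1504.06167, 2015.
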